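# A short proof of deterministic almost-linear time for general matching and network flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a self-contained proof that maximum-cardinality matching in general graphs, and integral minimum-cost flow with polynomially bounded integer data, take deterministic time $H\exp O((\log H)^{2/3}(\log\log H)^{1/3})$, where $H=n+m+2$. This implies the main theorem of Liu, whose exponent is $4/5$. The dynamic cycle oracle comes from one static object, a family of closed walks that generates every circulation cheaply and meets each edge rarely. We build it by growing balls. For matching, the oracle improves a single fractional allocation, and one local flow routine both finds blossoms and repairs the allocation.

## 1 Introduction

Almost-linear algorithms for matching and flow spend most of their length on finding good cycles in a changing graph. Suppose that some short cycles generate all circulations and that each edge lies on few of them. A deletion then destroys few generators, and their fragments form a small graph on which one can recurse. We build the proof on this observation.

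**Theorem 1.1** (Matching and flow). *For a graph with $n$ vertices and $m$ edges put $H=n+m+2$. On a word RAM, deterministic time*

$$H\exp\Big(O\big((\log H)^{2/3}(\log\log(H+4))^{1/3}\big)\Big) \tag{1}$$

*suffices for each of the following tasks.*

1. *List the edges of a maximum-cardinality matching of an undirected graph.*
2. *Given a directed graph with integer balances, costs, and lower and upper arc bounds, all of magnitude $H^{O(1)}$, output an integral flow of minimum cost or report that no feasible flow exists.*

Liu [9, Theorem 1.1] obtains these conclusions with exponents $4/5$ and $1/5$, a weaker bound than (1). We do not treat the further results of that paper.

Section 2 constructs the cycle oracle. Section 3 uses it to improve a flow while the network is edited, and derives minimum-cost flow and a local maximum-flow routine. Section 4 treats matching. We assume only textbook tools: the max-flow min-cut theorem, Hall's theorem, Dijkstra's algorithm, search trees and heavy-path decomposition. Expanders, low-stretch trees, dynamic spanners and link-cut trees are not needed.

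Table 1: Closest running times, for polynomially bounded data.

| Source | Problem | Algorithm | Time |
|---|---|---|---|
| Kyng et al. [7] | flow | deterministic | $H\exp O((\log H)^{20/21}\log\log H)$ |
| Wice [16] | flow | randomized | $H\log^{O(1)}H$ expected |
| OpenAI [12] | matching | randomized | $H^{1+o(1)}$ |
| Liu [9] | both | deterministic | $H\exp O((\log H)^{4/5}(\log\log H)^{1/5})$ |
| Theorem 1.1 | both | deterministic | $H\exp O((\log H)^{2/3}(\log\log H)^{1/3})$ |

**Prior work.** The reduction of flow to minimum-ratio cycles is due to Chen et al. [3], with deterministic versions in [2, 4, 7]. Liu [9] imports the cycle oracle and the matching phase from a separate manuscript, which we know only through the summary in [9]. Both ingredients are proved here. From [9] we take the clipped logarithm with its comparison inequality, the penalized rounding and the odd-path reduction, and we prove each again.

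The plan of Section 4 is that of OpenAI [12], which builds on Edmonds [6]. That paper has factor-critical blocks, spare capacity proportional to their weight, debts, the three structural operations, and local flows that lock in absorbed amounts. It keeps a hierarchy of allocations and an explicit integral assignment, and finds blossoms by a randomized search. We keep one allocation, no assignment, and find blossoms by a local minimum cut. Our schedule of debts resembles the batching in expander pruning [11].

Lemma 2.1 combines the tree blocks of Parter and Yogev [13] with a recursion in the style of Liu, Sachdeva and Yu [8]. Telescoping over sparse covers is familiar from oblivious routing [14, 4]. Long, Pettie and Saranurak [10] use cycle bases of low congestion for connectivity under edge failures. Section 2 applies that principle with control of lengths.

**Parameters.** We may assume that $H$ is large. Put

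$$U=\lceil 2\log_2H\rceil,\qquad r=\lceil (U/\log U)^{1/3}\rceil,\qquad p=2^{\lceil U/r\rceil},$$

so that $p^r\ge 2^U$ and $p\ge U$. The letter $E$ stands for a factor $p^{O(1)}U^{O(r^2)}$, whose constants may change between occurrences. Thus $HE$ is the bound (1). The notation $\tilde O$ hides $U^{O(1)}$.

All statements below concern graphs and sequences of operations of size at most $HE<2^U$. All numbers are dyadic rationals with $U^{O(1)}$ bits, so arithmetic and dictionary operations cost $\tilde O(1)$.

## 2 Circuits of low congestion

Graphs may have loops and parallel edges. Each edge has an orientation, a length $\ell_e>0$ and a price $g_e$. Put $\|v\|=\sum_e\ell_e|v_e|$. When we add or price walks, we identify them with their signed flows. The length of a walk counts all its traversals.

### 2.1 A tree with chords

**Lemma 2.1** (Chords). *Let $T$ be a tree with $k$ additional edges, called chords, and put $\beta=(2U+1)^r$. In time $\tilde O(|T|)+kE$ one can find $k$ closed walks, each given as a cyclic list of at most $\beta$ oriented chords joined by simple paths of $T$, such that*

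*(a) every fundamental cycle is a signed sum of at most $\beta$ of the walks;*

*(b) every edge of $T$ lies on at most $\kappa=O(4^r\beta p^4)$ of the walks.*

*Proof.* We treat $k\le p^j$ by induction on $j\le r$, with bounds $\beta_j=(2U+1)^j$ and $\kappa_j$. For a single chord take its fundamental cycle, so $\kappa_0=1$.

A circulation is determined by its values on the chords, so (a) depends only on the lists. We may therefore replace $T$ by a path $P$ whose vertices are the $2k$ chord ends in a preorder of $T$. Call the edges of $P$ *gaps*. The ends below an edge of $T$ form an interval of $P$. If a path between two chord ends uses that edge in $T$, then in $P$ it uses one of the two gaps bounding the interval. Returning to $T$ thus at most doubles the bound in (b).

Put $q=6p^2$ and cut every $q$th gap. The remaining subpaths are *blocks*. Place all chords in a pool, and repeat the following round until the pool is empty.

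1. Cut every gap that lies on at least $\beta q^2$ of the walks found so far.
2. In the multigraph of blocks and pool chords, grow a breadth-first ball until no more chords leave it than lie inside it. Set the ball aside and continue until every block is in a ball. The blocks of a ball and the chords of its breadth-first tree form a tree $T'$. Move these chords from the pool to a set $F$.
3. Remove from the pool $p^{j-1}$ further chords that lie inside balls, or all such chords if there are fewer. Recurse on each $T'$ with its share of them.

Finally recurse on $P$ with the chords of $F$.

Each growth step raises the number of chords inside a ball from $c$ to at least $2c+1$. Hence the radii are at most $U$, and a simple path of $T'$ contains at most $2U$ chords of $F$. A walk from step 3 therefore has at most $(2U+1)\beta_{j-1}=\beta_j$ chords, joined by paths within blocks. These walks use at most $k\beta q$ gaps in total, so step 1 cuts at most $k/q$ gaps over all rounds. There are never more than $3k/q+1$ blocks, and a round adds at most $3k/q$ chords to $F$.

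At least half of the pool lies inside balls. A round thus removes $p^{j-1}$ chords or halves the pool, and there are at most $p+U\le2p$ rounds. It follows that $|F|\le k/p\le p^{j-1}$, as the last call requires.

For (a), let $e$ be a chord from step 3. Its fundamental cycle in $T'$ uses at most $2U$ other chords, all in $F$. Subtracting their fundamental cycles in $P$ leaves that of $e$ in $P$. By induction this takes at most $(2U+1)\beta_{j-1}$ walks.

For (b), a gap gains at most $\kappa_{j-1}$ walks per round until it is cut, and at most $\kappa_{j-1}$ in the last call. So we can take $\kappa_j=2(\beta q^2+2\kappa_{j-1})$.

A round takes time $\tilde O(k)$ outside the recursion, and translating and counting the walks takes $\tilde O(k\beta q)$ in all. Each chord is passed as a chord to exactly one recursive call. This gives the number of walks and the time bound. □

### 2.2 All length scales

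**Lemma 2.2** (Covers [1]). *Given a graph with $k$ edges and no isolated vertices, and $D>0$, one can find in time $\tilde O(k)$ rooted subtrees of weighted depth at most $5UD$ such that every vertex lies in $O(U)$ of them and every ball of radius $D$ has all its vertices in one of them.*

*Proof.* A round starts with the whole graph, and a vertex is *active* if its ball is not yet covered. Pick an active vertex and let $B_\rho$ be its ball of radius $\rho$ in the remaining graph. Take the least $\rho\in\{0,2D,4D,\dots\}$ for which passing to $B_{\rho+2D}$ at most doubles both the number of active vertices and the sum of original degrees. Then $\rho\le4UD$. Output a shortest-path tree of $B_{\rho+D}$, delete its vertices, and deactivate $B_{\rho+2D}$. Repeat while an active vertex remains.

The original $D$-ball of an active vertex stays intact, so the output tree covers the balls of the active vertices in $B_\rho$. A round therefore covers half of the uncovered balls by disjoint trees. The degrees of the deleted vertices pay for Dijkstra's algorithm. □

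A system of *segments* is a family of walks, each of which is one edge or the concatenation of two other segments, its *halves*. Segments may be traversed in either direction.

**Proposition 2.3** (Static decomposition). *For a graph with $k$ edges one can compute in time $kE$ a system of segments, closed walks called circuits, each a list of $\tilde O(\beta)$ segments, and a set $R(v)$ of $\tilde O(1)$ segments for each nonisolated vertex $v$, with the following properties.*

*(a) Each edge is traversed $\tilde O(1)$ times by all segments together, and lies on $\tilde O(\kappa)$ circuits.*

*(b) Every trail $W$ from $u$ to $v$ is a signed sum of circuits plus, if $u\ne v$, a walk from $u$ to $v$ made of segments in $R(u)\cup R(v)$. The total length of these terms is at most $\alpha\,\ell(W)$, where $\alpha=U^{O(r)}$.*

*Proof.* Let $D_0$ be half the least edge length, and put $D_{j+1}=20UD_j$ until the total length is exceeded. There are $\tilde O(1)$ scales. At scale $j$ apply Lemma 2.2 with radius $2D_j$. Its trees have depth at most $D_{j+1}/2$.

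Let $S$ be a tree of scale $j\ge1$. A *piece* of $S$ is a tree of scale $j-1$, or a single edge of length at most $D_j$ rooted at one end, with all its vertices in $S$. Hang a private copy of every piece from its root in $S$. Join each other vertex of the copy by a chord to the same vertex in $S$. The enlarged tree has depth at most $D_{j+1}$. Apply Lemma 2.1 to it. The chords stand for empty walks, so the result consists of closed walks of the graph. These are the circuits.

Write $X[a,b]$ for the path from $a$ to $b$ in a tree $X$. For a piece $X$ of $S$, the circulation

$$X[a,b]-S[a,b] \tag{2}$$

is a signed sum of at most two fundamental cycles. It is therefore a signed sum of circuits of total length $\tilde O(\beta^2D_j)$.

Split every enlarged tree into heavy paths [15] and halve these recursively. The resulting subpaths are the segments, and every tree path consists of $O(U^2)$ of them. Let $R(v)$ contain the segments of the paths from $v$ to the roots of its cover trees. A piece can only belong to the $O(U)$ trees of scale $j$ that contain its root. Hence each edge has $\tilde O(1)$ copies, which gives (a) and the time bound.

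For (b), let $W$ be nonempty and start at the least scale $i$ with $\ell(W)\le D_i$. At scale $j$ we hold edge-disjoint subtrails of length at most $D_j$. Assign to each a tree $S$ of scale $j$ containing the ball of radius $2D_j$ about its first vertex. If $j\ge1$, cut the subtrail greedily into maximal, possibly empty, trails of length at most $D_{j-1}$, separated by single edges. Pass these trails to scale $j-1$.

The separators are pieces of $S$. So are the trees assigned to the shorter trails, since they have diameter at most $D_j$. Thus a subtrail minus its path in $S$ is the sum of the corresponding differences for its shorter trails and of one term (2) for each part. At scale $0$ the differences vanish.

A separator chosen at scale $j$ and the trail before it together have length above $D_{j-1}$. Each separator adds one trail, so scale $j$ has

$$O\Big(1+\sum_{j'\ge j}\ell(W)/D_{j'-1}\Big)=O\big(\ell(W)/D_{j-1}\big)$$

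parts. Summing over the scales expresses $W-S[u,v]$ by circuits of total length $\tilde O(\beta^2\ell(W))$, where $S$ is the tree assigned to $W$. Finally, $S[u,v]$ has the same flow as the walk through the root of $S$, whose length is at most $D_{i+1}=\tilde O(\ell(W))$. □

### 2.3 Updates

**Theorem 2.4** (Cycle oracle). *Put $\gamma=\alpha^{-r}$. Under edge insertions and deletions in an initially empty graph, one can maintain a set of closed walks with their lengths and prices, deterministically and in amortized time $E$ per update. If some circulation has $g^{\mathsf T}v>\|v\|$, then some maintained walk $K$ has $|g^{\mathsf T}K|>\gamma\,\ell(K)$.*

*Proof.* We keep graphs $G_0,\dots,G_r$ on the original vertices, where $G_0$ is the input. An edge of $G_i$ is an input edge or a segment of an earlier level. It has the length and price of the walk it represents. Each level adds $O(U)$ bits to these numbers.

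Level $i<r$ stores Proposition 2.3 for a snapshot of $G_i$, initially empty. An edge inserted since the snapshot is *new*. A segment or circuit is *dead* if it traverses a deleted edge of the snapshot, and *live* otherwise. We mark

- the segments in $R(u)\cup R(v)$ for each new edge $uv$;
- the segments listed in each dead circuit;
- the halves of each dead segment.

The graph $G_{i+1}$ consists of the surviving new edges and the live marked segments.

An update is passed through the levels in order. As soon as $G_{i+1}$ has received $p^{r-i-1}$ insertions since the snapshot, level $i$ takes a fresh snapshot and all later levels restart empty. Between updates $G_i$ thus has fewer than $p^{r-i}$ edges, and $G_r$ has none. The maintained walks are the nonempty live circuits of all levels, kept in a heap by ratio.

*Quality.* Cut a simple cycle $Y$ of $G_i$ at its new edges, and apply Proposition 2.3(b) to the resulting trails. Set the live circuits aside. The new edges, the connecting walks and the dead circuits form a circulation $y$ on new edges and marked segments. Replace dead segments by their halves until every dead segment in $y$ is a single deleted edge.

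Neither $Y$ nor anything live traverses a deleted edge. So the copies of a deleted edge in $y$ have net coefficient zero. They have the same ends, and dropping them leaves a circulation of $G_{i+1}$. Thus $Y$ is a signed sum of live circuits plus a circulation of $G_{i+1}$, with total length at most $\alpha\,\ell(Y)$. This extends to every circulation of $G_i$ by decomposing it into cycles without cancellation.

Suppose that all live circuits have ratio at most $\alpha^{-r}$. Descending induction on $i$ then shows that every circulation of $G_i$ has ratio at most $\alpha^{-i}$. The case $i=0$ is the claim.

*Time.* For some $a=U^{O(1)}$, an insertion in $G_i$ causes at most $a$ insertions in $G_{i+1}$. A deletion causes at most $a$ deletions and $a\beta\kappa$ insertions. Insertions cause no deletions, so the factor $\beta\kappa$ is paid only once: an input update causes at most $a^i$ deletions and $(i+1)\beta\kappa a^i$ insertions in $G_i$. A snapshot costs $p^{r-i}E$ and is charged to $p^{r-i-1}$ insertions. □

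**Lemma 2.5** (Lazy pushes). *Let $1/E\le\eta\le1$. The oracle can also store a vector $f$, where $f_e$ receives a value $\hat f_e$ when $e$ is inserted. It supports reading $f_e$ and pushing $f\leftarrow f+\mu K$ along a maintained walk with $|\mu|\ell(K)\le\eta$. It reports some edges, and the user must delete and reinsert these at their current values, with any length and price. When no report is pending,*

$$\ell_e|f_e-\hat f_e|\le\eta\quad\text{for all }e.$$

*Each operation takes amortized time $E$, including the reinsertions.*

*Proof.* By Proposition 2.3(a), an input edge occurs fewer than $M=U^{O(r)}$ times in the live segments of all levels. Give every segment and input edge a buffer $y$. A push adds to the buffers of the segments listed in $K$. To read $f_e$, add to $\hat f_e$ its own buffer and the signed buffers of its occurrences.

*Flushing* a segment moves its buffer to both halves, or to the edge it copies. Flush a segment whenever $|y|\ell>\eta/M$, and report an input edge in the same situation. This gives the displayed bound. Segments that die or are discarded are flushed first, from the top down, at a cost charged to their creation.

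Give input edges height one, and each segment a height one more than the greatest height it flushes to. Heights are $\tilde O(1)$. Consider $\sum \text{height}\cdot|y|\ell$ over all buffers. A push raises it by $\tilde O(\eta)$, and nothing else raises it. Each threshold flush or reinsertion after a report lowers it by more than $\eta/M$. So there are $\tilde O(M)$ of these per push. □

## 3 Integral flow with a clipped potential

### 3.1 Improving a flow under edits

Let each arc have bounds $l_e\le u_e$, a profit $\pi_e$ and a value $f_e$. With $x_+=\max(x,0)$, put

$$\operatorname{viol}(f)=\sum_e\big[(l_e-f_e)_++(f_e-u_e)_+\big].$$

A circulation $v$ is *residual* if $-(f_e-l_e)_+\le v_e\le(u_e-f_e)_+$ for all $e$. An *edit* deletes some arcs and inserts others, with values chosen by the user, without increasing $\operatorname{viol}(f)$. Its size is the number of arcs involved.

**Theorem 3.1** (Improver). *Fix $0<\varepsilon<1$ and a bound $Z\ge1$ on the magnitudes of all arc bounds and profits. There is a deterministic structure that starts with the empty network and accepts edits, readings of $f_e$ and requests for a step. A request either adds a circulation to $f$ or stalls. The following hold.*

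*(a) Always $\operatorname{viol}(f)\le\varepsilon$.*

*(b) At a stall, every residual circulation has profit at most $3N$, where $N$ is the current number of arcs.*

*(c) Each arc has an estimate $\hat f_e$, which is set to $f_e$ at insertion and at reported later times. Always, including just before such a report, $|f_e-\hat f_e|\le\frac12\max(\hat f_e-l_e,\varepsilon)$.*

*(d) The total time is $E\cdot(k+\Pi_+)$. Here $k$ is the total size of the edits plus the number of readings and stalls, and $\Pi$ is the total profit of the added circulations.*

*Proof.* For a small $\delta\le\varepsilon$ chosen below, let $\phi$ equal $\log s$ for $s\ge\delta$ and have derivative $\phi'(s)=1/\max(s,\delta)$ everywhere [9]. The steps increase $\pi^{\mathsf T}f+\Psi(f)$, where

$$\Psi(f)=\sum_e\big[\phi(f_e-l_e)+\phi(u_e-f_e)\big].$$

Use Lemma 2.5 with a power of two $\eta\in(\gamma/16,\gamma/8]$. Let $\omega_e^-$ and $\omega_e^+$ be $\phi'(\hat f_e-l_e)$ and $\phi'(u_e-\hat f_e)$, rounded up by a factor of at most $1+\eta$. Set

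$$\ell_e=\omega_e^-+\omega_e^+,\qquad g_e=\pi_e+\omega_e^--\omega_e^+.$$

If no maintained walk has ratio above $\gamma$, stall. Otherwise orient such a walk $K$ to have positive price, and push a power of two $\mu$ with $\eta/2\le\mu\ell(K)\le\eta$. Reports are processed after every edit and push.

Throughout a push we have $\ell_e|f_e-\hat f_e|\le2\eta$, which gives (c). For either slack $s$, the quantity $\max(s,\delta)$ therefore stays within a factor $1\pm2\eta$ of its value at $\hat f_e$. So the partial derivative of $\pi^{\mathsf T}f+\Psi$ differs from $g_e$ by at most $5\eta\ell_e$. The push gains at least $\mu\ell(K)(\gamma-5\eta)\ge\eta^2$.

At a stall, Theorem 2.4 gives $g^{\mathsf T}v\le\|v\|$ for every circulation $v$. This reads

$$\pi^{\mathsf T}v\le2\sum_{v_e>0}\omega_e^+v_e+2\sum_{v_e<0}\omega_e^-|v_e|.$$

For residual $v$, each product is at most $(1+\eta)(1+2\eta)<3/2$. This proves (b).

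Since $\ell_e\ge1/Z$, all values are $O(Z)$ up to and including the first step that might break (a). During this time the term of an arc in $\Psi$ is within $O(\log(Z/\delta))$ of $-1/\delta$ times its violation. An edit therefore lowers $\Psi$ by at most $O(\log(Z/\delta))$ per arc involved. After $j$ steps,

$$j\eta^2+\operatorname{viol}(f)/\delta\le\Pi+O\big(k\log(Z/\delta)\big).$$

Each inserted arc contributes $O(Z^2)$ to $\Pi$, and $k<2^U$. Taking $\delta$ near a large constant power of $\varepsilon/(2^UZ)$ gives (a). The same inequality bounds $j$, which gives (d). □

We often use (c) as an alarm. Suppose that an arc has lower bound zero, starts at zero, and is handled before the next step once its estimate reaches some $b\ge\varepsilon$. Then its value is at most $3b/2$ until it is handled, and at least $b$ at that time.

### 3.2 Minimum-cost flow

**Lemma 3.2** (Rounding [5, 9]). *Let the bounds, the costs $c$ and the balances of $f$ be integral, and put $W=1+\sum_e|c_e|$. If $\operatorname{viol}(f)\le1/(4W)$, then one can find in time $\tilde O(N)$ a feasible integral flow $y$ with the same balances and $c^{\mathsf T}y\le c^{\mathsf T}f+1/4$.*

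*Proof.* The arcs with a one in the last fractional binary place have even degree at every vertex, so they split into closed trails. Moving one unit of that place around a trail, in either direction, clears these digits. Each value stays in $[\lfloor f_e\rfloor,\lceil f_e\rceil]$. On this box $c^{\mathsf T}x+W\operatorname{viol}(x)$ is affine, so one direction does not increase it.

Clearing all places gives an integral $y$ with $c^{\mathsf T}y+W\operatorname{viol}(y)\le c^{\mathsf T}f+1/4$. Since $c^{\mathsf T}y\ge c^{\mathsf T}f-(W-1)$, the integer $\operatorname{viol}(y)$ is zero. □

*Proof of Theorem 1.1 for flow.* Reject the input if some $l_e>u_e$ or if the balances do not sum to zero. Start from $f=l$. Join each vertex to a new root by an arc that carries its imbalance, has that value as its capacity, and costs $1+\sum_e|c_e|(u_e-l_e)$. An integral optimum of the extended instance avoids these arcs exactly when the input is feasible. From now on $c$, $W$ and the optimal cost $\mathrm{OPT}$ refer to the extended instance.

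Run the improver with $\varepsilon\le1/(4W)$ and profits $-\lambda c$. Begin with a power of two $\lambda$ just below $1/(1+\sum_e|c_e|(u_e-l_e))$. Double it at each stall, until a stall occurs with $\lambda\ge8N$.

Lemma 3.2 shows that always $c^{\mathsf T}f\ge\mathrm{OPT}-1/4$. An optimal flow minus $f$ is a residual circulation, so at a stall $c^{\mathsf T}f\le\mathrm{OPT}+3N/\lambda$. Each of the $\tilde O(1)$ stages therefore earns profit $O(N)$, and the time is $HE$. Rounding the last flow gives an integral cost below $\mathrm{OPT}+1$. □

In particular, maximum flows and bipartite matchings take time $E$ per edge.

### 3.3 Local flows

Consider a capacitated network with source $s$ and sink $t$, with no arc into $s$ or out of $t$. Every other vertex $v$ has a designated *sink arc* to $t$ of capacity $b_v\ge0$. At first we see only the arcs leaving $s$. We see the sink arc of $v$ once we see an arc into $v$. To see the other arcs leaving $v$ we must *open* it.

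**Lemma 3.3** (Local maximum flow, cf. [12]). *A maximum flow and the source side of a minimum cut can be found in time $E$ per arc seen. If the flow has value $\nu$, the opened vertices satisfy $\sum b_v\le2\nu$. The flow lies on the dyadic grid of the capacities.*

*Proof.* Scale the capacities to integers, and let $Z$ be two more than twice their sum over the source arcs. Run the improver with $\varepsilon=1/8$ on the arcs seen, each entering at value zero. Add a return arc $t\to s$ with bounds $[0,Z]$ and profit $\lambda$, and call its value $z$.

Open a vertex with $b_v=0$ on sight. Otherwise give its sink arc the bounds $[0,Z]$ and an alarm at $b_v/2$. When the alarm rings, open $v$ and change these bounds to $[b_v/2,b_v]$. Start with $\lambda$ just below $1/Z$ and double it at each stall, until a stall occurs with $\lambda\ge4N$.

Let $\nu'\le\nu$ be the maximum flow value on the arcs seen, with their true capacities. The sink arc of an unopened vertex carries at most $b_v$, so always $z\le\nu'+\varepsilon$. The lower bounds give $\sum b_v/2\le z+\varepsilon\le\nu+1/4$ over the opened vertices. By integrality $\sum b_v\le2\nu$.

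At a stall, let $S$ be the source side of a minimum $s$-$t$ cut for the residual capacities, ignoring the return arc. By Theorem 3.1(b) its residual capacity is at most $3N/\lambda$. It contains no unopened vertex, because such a vertex has a sink arc with more residual capacity than all source arcs together. So we have seen every arc leaving $S$. Arcs entering $S$ have lower bound zero, and hence the true capacity of $S$ satisfies

$$\nu\le\operatorname{cap}(S)\le z+3N/\lambda.$$

Each stage therefore earns profit $O(N)$, which gives the time bound. At the last stall $\operatorname{cap}(S)<\nu'+1$, so $\nu'=\nu=\operatorname{cap}(S)$. Compute an integral maximum flow on the arcs seen by Section 3.2. The vertices reachable from $s$ in its residual graph lie in $S$, so they form a minimum cut of the whole network. □

## 4 Maximum matching

**Lemma 4.1** (Odd paths [9]). *Maximum matching reduces in linear time to simple graphs of maximum degree three.*

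*Proof.* Ignore loops and isolated vertices. Turn a vertex of degree $d$ into a path with positions $1,\dots,2d-1$, and move its edges to distinct odd positions. A matching with $s$ original edges at this path has at most $\min(d-1,d-s)$ path edges, and $d-1$ can be attained if $s\le1$. So every original matching extends by $\sum(d-1)$ edges. Conversely, from a matching of the new graph drop the path edges and $s-1$ original edges at each path with $s\ge2$. This leaves an original matching and loses at most $\sum(d-1)$ edges. □

From now on the graph is simple and subcubic, with $n\ge2$ vertices. The *gap* of a matching is the number of edges by which it falls short of maximum.

**Proposition 4.2** (Matching phase). *Let $\theta$ be a power of two with $1/(12n)\le\theta\le1/4$. Given a matching of gap at most $12\theta n$, one can find a matching of gap less than $6\theta n$ in time $nE$.*

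Start with the empty matching and $\theta=1/4$, and halve $\theta$ until a phase has $6\theta n<1$. This proves Theorem 1.1 for matching. It remains to prove the proposition.

### 4.1 Cells and reserves

The phase partitions the vertices into a set $A$ of *rows*, a family $\mathcal C$ of odd sets called *cells*, and *dormant* vertices, which are perfectly matched among themselves. Every cell will have a perfect matching after the removal of any one vertex. Initially the unmatched vertices are singleton cells and all other vertices are dormant. A cell has weight $w(C)=(|C|+1)/2$. For $I\subseteq A$, let $\Gamma(I)$ be the set of cells adjacent to $I$. Functions are summed over sets.

Let $L$ be the least power of two that is at least $1+\log_2n$. Put $\sigma=\theta/L$ and $\varepsilon=\sigma/32$. Each cell has *debts* $d_C^0,d_C^1,\dots$, which are zero for a new singleton. After $k$ augmentations they satisfy

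$$0\le d^j_C\le\sigma w(C),\qquad \sum_Cd_C^j\le2^{j+2},\qquad d^j=0\ \text{ unless bit }j\text{ of }k\text{ is one}. \tag{3}$$

The *reserve* of $C$ is $\rho_C=\theta w(C)-\sum_jd_C^j$. Since $k\le n/2$, it is at least $\sigma w(C)$.

We run one improver on the rows, the cells and an extra node $o$. Its arcs are as follows.

- Each edge between a row $a$ and a cell $C$ gives an *allocation arc* $a\to C$ with bounds $[0,3n]$. We call its value $x_e$.
- Each edge between a cell $C$ and a dormant vertex gives a *probe* $o\to C$ with bounds $[0,3n]$, profit $1/\theta$ and an alarm at $\theta$.
- Each cell has a *drain* $C\to o$ with bounds $[-1,1-\rho_C]$.

Only probes have profit. Every row sends out exactly one unit, and flow is conserved at cells.

When vertices change class, we inspect their edges, delete obsolete arcs and insert missing ones at value zero. Whenever we delete or change an arc, we adjust the drain of its cell. Deleting a probe raises the drain by at most the violation of that probe, so this is a valid edit. A drain equals the sum of the values entering its cell, so its lower bound is never violated.

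Let $F$ be any set of allocation arcs entering a family $\mathcal X$ of cells. The drain bounds and Theorem 3.1(a) give

$$x(F)\le|\mathcal X|-\sigma w(\mathcal X)+\varepsilon. \tag{4}$$

Taking all arcs that leave a nonempty set $I\subseteq A$ gives the strict Hall condition

$$|\Gamma(I)|-|I|\ge\sigma w(\Gamma(I))-\varepsilon>0. \tag{5}$$

The rows can thus be matched to distinct cells, and the state represents a matching that misses $|\mathcal C|-|A|$ vertices.

### 4.2 Blocking sets

Suppose that an edge joins distinct cells $P$ and $Q$. Call $I\subseteq A$ *blocking* if $|\Gamma(I)\setminus\{P,Q\}|<|I|$. If no set is blocking, the rows can be matched to cells other than $P$ and $Q$, and the edge enlarges the matching. By (5), a blocking set has

$$P,Q\in\Gamma(I),\qquad|\Gamma(I)|=|I|+1,\qquad w(\Gamma(I))\le2/\sigma.$$

Let $w^-(I)$ be the weight of $\Gamma(I)$ without its heaviest cell, so that $|I|\le w^-(I)$. A blocking set is *minimal* if, for every $a\in I$, the set $I-a$ can be matched into $\Gamma(I)\setminus\{P,Q\}$.

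**Lemma 4.3** (Blossom test). *One can either find a minimal blocking set $I$ in time $E\,w^-(I)$, or conclude in time $E/\sigma$ that no set is blocking.*

*Proof.* Try $\Delta=1,2,4,\dots,2/\sigma$ in turn, and put $\tau=1/(8\Delta)>\varepsilon$. Call an allocation arc *heavy* if its estimate is at least $\tau$. By Theorem 3.1(c), heavy arcs have $x_e\ge\tau/2$ and the others have $x_e\le3\tau/2$. Let $h(C)$ and $h(a)$ be the total values of the heavy arcs at a cell and at a row. By (4), $h(C)<1$. Each cell keeps its allocation arcs in a search tree ordered by estimate, so we can list the heavy ones without scanning the others.

Apply Lemma 3.3 to the following network.

- The source has unit arcs to $P$ and $Q$.
- A row has $b_a=0$ and an arc of capacity $2$ to each adjacent cell.
- A cell has $b_C=\tau\min(w(C),\Delta)$. Opening it reveals a further arc to $t$ of capacity $1-h(C)$, and the reverse of each of its heavy arcs $e$, with capacity $x_e$.

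A cell has at most $\min(6w(C),2/\tau)=O(b_C/\tau)$ heavy arcs. The flow value is at most $2$, so we see $O(\Delta)$ arcs.

Let the source side of a cut contain the rows $J$ and the cells $\mathcal X$. Its capacity is at least $2$ unless $\Gamma(J)\subseteq\mathcal X$, and in that case it equals

$$|\mathcal X\cup\{P,Q\}|+b(\mathcal X)-h(J),\qquad\text{where}\quad(1-4.5\tau)|J|\le h(J)\le|J|+\varepsilon.$$

Suppose that this is less than $2$. Then $\mathcal X$ is nonempty, so $b(\mathcal X)>\varepsilon$ and $|\mathcal X\cup\{P,Q\}|<|J|+2$. Thus $J$ is blocking. Conversely, let $I$ be blocking with $w^-(I)\le\Delta$. Then $b(\Gamma(I))\le2\tau\Delta$, and $I$ with $\Gamma(I)$ gives a cut of capacity at most $1+6.5\tau\Delta<2$.

If no trial finds a cut below $2$, there is therefore no blocking set. Otherwise stop at the first such trial, and compute a maximum matching of $J$ into $\Gamma(J)\setminus\{P,Q\}$. The rows reachable by alternating paths from one unmatched row form a minimal blocking set $I$. Either $\Delta=1$ or the preceding trial failed, so $\Delta\le2w^-(I)$. □

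### 4.3 Three operations

Repeat the following rule until the improver stalls.

1. If an edge joins two distinct cells, run Lemma 4.3. Contract if it finds a blocking set, and augment otherwise.
2. Otherwise, if the alarm of a probe has rung, grow.
3. Otherwise request a step.

Edges and alarms are queued when they arise, and obsolete entries are skipped.

**Growing.** Let the probe have value $y\in[\theta,3\theta/2]$, and let its edge join $C$ to a dormant vertex $a$ with mate $a'$. Make $a$ a row and $\{a'\}$ a cell. Replace the probe by an allocation arc $a\to C$ of value $y$, and give $a\to\{a'\}$ the value $1-y$. The new drain respects its bound $1-\theta$.

**Contracting.** Merge the minimal blocking set $I$ and the cells of $\Gamma(I)$ into one cell $B$, adding their debts. Since $|\Gamma(I)|=|I|+1$, weights and reserves add as well, and (3) persists. Delete the arcs leaving $I$, whose values sum to $|I|$. The value and the upper bound of the new drain are both the old sums minus $|I|$, so the violation does not grow. The heaviest cell keeps its node, and the arcs of the other cells move to it with their values. The edit has size $O(w^-(I))$.

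Record the edge between $P$ and $Q$ and the bipartite graph on $I$ and $\Gamma(I)$. This record lets us match $B-v$ for any $v\in B$. If $v\in I$, use the recorded edge and match $I-v$ onto $\Gamma(I)\setminus\{P,Q\}$. If $v$ lies in a cell $C\in\Gamma(I)$, match $I$ onto $\Gamma(I)-C$, which (5) allows. Either way exactly one vertex of each old cell is spoken for, and we recurse. To locate these vertices, first number $B$ so that every nested cell is an interval. The whole *expansion* of $B$ takes time $E|B|$.

**Augmenting.** Let this be the $k$th augmentation, and let $2^i$ be the largest power of two dividing $k$. By (3), $d^i=0$. One local flow will free $P$ and $Q$ and move all lower debts to level $i$. Apply Lemma 3.3 to the following network, omitting source arcs of capacity zero.

- The source arc to a cell $C$ has capacity $s_C=\sum_{j<i}d_C^j$, plus $2$ if $C\in\{P,Q\}$. These capacities sum to at most $2^{i+2}$.
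- A row has $b_a=0$ and a cell has $b_C=\sigma w(C)$.
- Each allocation arc has capacity $2^{i+3}$, and its reverse has capacity $(x_e)_+$.

Let the source side of the minimum cut contain the rows $J$ and the cells $\mathcal X$. The large capacities force $\Gamma(J)\subseteq\mathcal X$. By (4), the arcs leaving $P$ have total capacity at most $1+\varepsilon$. Its source arc is thus unsaturated, so $P\in\mathcal X$, and likewise $Q\in\mathcal X$. The sink arcs of $\mathcal X$ are saturated, so

$$w(\mathcal X)\le2^{i+2}/\sigma. \tag{6}$$

We *release* the vertices of $J$ and $\mathcal X$. As no set is blocking, we can match $J$ into $\mathcal X\setminus\{P,Q\}$. Add the edge between $P$ and $Q$, and expand the cells of $\mathcal X$. The matched vertices become dormant. The $|\mathcal X|-|J|-2$ unmatched ones become singleton cells. Thus $|\mathcal C|-|A|$ falls by two, whereas growing and contracting preserve it.

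Now add the computed flow to $x$, counting flow on reverse arcs negatively. Every remaining row still sends one unit, and no $x_e$ falls below $\min(x_e,0)$. Consider an old cell $C\notin\mathcal X$, and let $z_C$ be the flow on its sink arc. Its source arc is saturated, so its drain falls by $s_C-z_C$. Set $d_C^i=z_C$ and clear its lower debts. The upper bound of the drain falls by the same amount, and (3) is restored.

An allocation arc from a remaining row into $\mathcal X$ now has the value $\min(x_e,0)$, since its reverse leaves the cut. Delete it and add this value to the largest remaining arc of its row. That arc has value at least $1/2$ and loses at most $\varepsilon$. None of these changes increases the violation.

### 4.4 Stopping and cost

**The certificate.** At the stall no edge joins two cells, and every probe has value at most $3\theta/2$. Split $o$ into a source for the probes and a sink for the drains. The network has at most $5n/2$ arcs, so by Theorem 3.1(b) it has a minimum residual cut of capacity at most $7.5\theta n$. Let its source side contain the rows $J$ and the cells $\mathcal X$.

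Probes and allocation arcs have forward residual capacity at least $2n>7.5\theta n$. Hence $\mathcal X$ contains every cell with a dormant neighbor, and $\Gamma(J)\subseteq\mathcal X$. The cut contains the drains of $\mathcal X$ and the reverses of the allocation arcs from $A\setminus J$ to $\mathcal X$. By conservation its capacity is at least $|\mathcal X|-|J|-\rho(\mathcal X)$ minus the values of the probes into $\mathcal X$. There are at most $3n/2$ probes, so

$$|\mathcal X|-|J|\le7.5\theta n+\theta n+2.25\theta n<12\theta n.$$

Every edge leaving a cell outside $\mathcal X$ ends in $A\setminus J$. These cells are odd, so every matching misses at least $(|\mathcal C|-|\mathcal X|)-(|A|-|J|)$ vertices. Match the rows to distinct cells and expand all cells. Together with the dormant pairs this matching misses $|\mathcal C|-|A|$ vertices. Its gap is therefore at most $(|\mathcal X|-|J|)/2<6\theta n$.

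**The running time.** Keep a list of the indebted cells at each level. An augmentation at level $i$ opens cells of total weight $O(2^i/\sigma)$. Each of its source arcs, apart from two, comes from a debt created at a cell seen in the latest augmentation of some level $j<i$. So the greatest number $R_i$ of arcs seen at level $i$ satisfies

$$R_i\le O(2^i/\sigma)+\sum_{j<i}R_j,$$

where we do not count sink arcs. This gives $R_i=\tilde O(2^i/\sigma)$. The same bound holds for the size of the edit and, by (5) and (6), for the number of vertices released.

The phase has at most $12\theta n$ augmentations, of which at most $12\theta n/2^i$ have level $i$. Since $\theta/\sigma=L$, the augmentations and their blossom tests take time $nE$ and release $\tilde O(n)$ vertices in all.

Each growth consumes two dormant vertices, which were dormant initially or were released. So there are $\tilde O(n)$ growths, and $\tilde O(n)$ singleton cells and probes are ever created. A contraction and its test cost $E\,w^-(I)$. Charge this to the units of weight outside the heaviest cell. Each unit was created with a singleton, and the weight of its cell at least doubles whenever it is charged. Hence $\sum w^-(I)=\tilde O(n)$.

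The edits therefore have total size $\tilde O(n)$. Every probe starts at zero and never exceeds $3\theta/2$, so the steps earn total profit $\tilde O(n)$. Values stay on one dyadic grid, because the edits only add and subtract numbers on it. By Theorem 3.1(d) the improver takes time $nE$. This proves Proposition 4.2 and completes the proof of Theorem 1.1. □
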